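# Exponential Lower Bounds for Planning with Linearly Realizable $q^\star$: A Bound for Every Feature Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a generative model when the optimal action-value function is linear in known features. Weisz, Amortila and Szepesvári constructed features for which this takes $\min(e^{\Omega(d)},\Omega(2^H))$ queries, where $d$ is the dimension and $H$ the horizon. We prove a lower bound for *every* finite set of feature vectors. It is expressed through the number of anchor points needed to extrapolate over the set with a given error amplification. Value iteration on anchor points gives an upper bound in the same quantity. If the features may be any finite subset of a given set, the logarithm of the query complexity is the minimum of $H$ and an affine doubling dimension of that set, up to a logarithmic factor.

For unrestricted features, the complexity is $(d/H)^{(1+o(1))H}$ when $1\ll H\ll d$. With discount factor $\alpha$, it is polynomial in $d$ if and only if $\alpha=O(d^{-1/2})$. This discounted lower bound holds for noise-free MDPs with known deterministic transitions and a constant action gap.

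## 1 Introduction

A linear model of the optimal action-value function $q^\star$ has few parameters, so one may hope that few simulator queries suffice to find a good action. Weisz, Amortila and Szepesvári (2021), henceforth WAS, refuted this. For $d^{-1/2}\lesssim\gamma\le1/4$ they proved a lower bound of essentially

$$\min\{e^{\gamma^2(d-1)/8},\,(2\gamma)^{-H}\}\tag{1}$$

queries. They also proved a bound of $e^{\Omega(d)}$ for discount factors $\alpha\ge2/3$.

Their features were designed for the proof. The result thus leaves room for efficient planning with sparse features, tile codings, or any other family a user may have. This suggests the question:

> *For which sets of feature vectors does realizability of $q^\star$ allow query-efficient planning?*

A sufficient condition is known. Suppose a few *anchor* vectors control all linear predictions with little amplification of errors. Then value iteration can be run on the anchors alone. We show that such a condition is also necessary, up to a constant factor in the amplification.

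Let $m_X(L)$ be the number of anchors that a feature set $X$ needs for amplification $L$. For every finite $X\subset\mathbb R^d$ and $\alpha\le1/2$, the discounted query complexity lies between

$$m_X(8/\alpha)\qquad\text{and}\qquad m_X(1/(2\alpha)),$$

up to logarithms and factors polynomial in $d$ and $1/\alpha$. Theorem 3 and Corollary 4 give this statement and its fixed-horizon counterpart.

The same method replaces $d$ in the bound of WAS by the doubling dimension of any prescribed family of features (Theorem 5). It also nearly squares the second term of (1) and covers every discount factor (Theorem 6). The resulting exponent and discount threshold are optimal (Corollary 7).

### 1.1 Related work

Du et al. (2020) used nearly orthogonal vectors to prove lower bounds under misspecification. WAS obtained exact realizability by hiding one good action, shrinking values geometrically along the horizon, and adding noise at the last stage. We use all three of these devices. Wang, Wang and Kakade (2021) proved an online lower bound with a constant action gap. Their states record the previous action, as do ours in Section 4.7. Weisz, Szepesvári and György (2022) proved a bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with polynomially many actions. Each of these papers constructs its own features. We do not attempt to reduce the number of actions.

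Planning from representative points goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996); see also Shariff and Szepesvári (2020). Our planner is essentially that of Zanette et al. (2019), and our worst-case estimate of the number of anchors is due to Barvinok (2014).

The closest feature-dependent lower bound is that of Lattimore, Szepesvári and Weisz (2020). Their quantity $\lambda_q$ is, up to the intercept, the inverse function of $m_X$. They show that it governs uniform estimation in misspecified bandits, and they note that they lack a corresponding lower bound for finding a good action. Our bounds concern finding a good action, with no misspecification.

In the fixed-horizon setting, planning is tractable for deterministic systems (Wen and Van Roy, 2013) and under a constant action gap (Du et al., 2020). Theorem 6 shows that even both assumptions together do not suffice under discounting.

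Sections 2 and 3 set up the problem. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 describes the gaps that remain.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\|f\|_X=\max_{x\in X}|f(x)|$. The letters $c,C$ denote positive universal constants that may change between occurrences.

All MDPs have finitely many states and actions, and rewards in $[0,1]$. Let $P$ be the transition kernel and $r$ the mean reward. With discount factor $\alpha\in(0,1)$, the optimal values are the unique solution of

$$q^\star=r+\alpha Pv^\star,\qquad v^\star(s)=\max_aq^\star(s,a).$$

With horizon $H$, the stage $h\in[H]$ is part of the state, and $q_h^\star=r_h+Pv^\star_{h+1}$ with $v^\star_{H+1}=0$. The *action gap* is $v^\star(s)-q^\star(s,a)$.

The suboptimality $v^\star(s)-v^\pi(s)$ of a policy $\pi$ is the expected (discounted) sum of the action gaps along its trajectory. It is therefore at least the expected gap at $s$. It is at most $H$, or $1/(1-\alpha)$, times the largest expected gap at any state.

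We need one consequence of the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Fix a set system of VC dimension at most $V\ge1$, and draw $n\ge2$ independent points from a distribution $\nu$. With probability at least $3/4$, the number $N(T)$ of draws in $T$ satisfies

$$\tfrac12n\nu(T)-CV\log n\le N(T)\le2n\nu(T)+CV\log n\tag{2}$$

simultaneously for all sets $T$ of the system.

## 3 Planning with a given feature set

We use the local planning protocol of WAS. A planner receives the state and action sets, the whole feature map, and an input state. It adaptively queries state-action pairs, receiving a sampled reward and next state for each, and then returns an action. Calling it afresh at each state defines a policy.

The planner is *sound* for a class if this policy is $1/8$-optimal at every state of every instance. The $9/128$-sound planners of WAS are sound in this sense. The *query complexity* of a class is the infimum, over sound planners, of the worst-case expected number of queries in one call.

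**Definition 1 (Problem classes).** Let $X\subset\mathbb R^d$ be finite and nonempty.

- $\mathcal C_H(X)$ is the query complexity of $H$-horizon problems in which each feature map $\varphi_h$ has image exactly $X$, and $q_h^\star=f_h\circ\varphi_h$ for an unknown affine function $f_h$.
- $\mathcal C_\alpha(X)$ is its discounted analogue, with one feature map and one affine function.
- $\mathcal C_H^{\rm lin}(d)$ and $\mathcal C_\alpha^{\rm lin}(d)$ are the complexities under the assumption of WAS. There the features in $\mathbb R^d$ are arbitrary, and $q^\star=\langle\varphi,\theta^\star\rangle$ with one parameter for all stages.

Since the image is exactly $X$, the planner can query any feature vector of $X$ at any stage. Using affine functions amounts to including an intercept.

**Definition 2 (Anchor number).** For $L\ge1$, a set $Z\subset X$ is an *$L$-anchor set* if $\|f\|_X\le L\|f\|_Z$ for every affine $f$. The smallest size of such a set is $m_X(L)$.

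If $Z$ is an $L$-anchor set, the separation theorem puts each $(1,x)$, $x\in X$, in $L\cdot\operatorname{conv}\{\pm(1,z):z\in Z\}$. Hence there are weights $\omega_z(x)$ with

$$f(x)=\sum_{z\in Z}\omega_z(x)f(z)\ \text{ for all affine }f,\qquad\sum_{z\in Z}|\omega_z(x)|\le L.\tag{3}$$

We also have

$$m_X(L)\le5^{d+1}\qquad(L\ge2).\tag{4}$$

Indeed, consider the norm with unit ball $\operatorname{conv}\{\pm(1,x):x\in X\}$ on the span of this set. A maximal $1/2$-separated subset of the points $(1,x)$ gives a $2$-anchor set, and comparing volumes bounds its size.

## 4 Lower bound

Our main result is the following.

**Theorem 3.** *For every finite $X\subset\mathbb R^d$, $H\ge2$, $L\ge12$ and $\alpha\in(0,1)$,*

$$\mathcal C_H(X)\ge c\min\left\{\frac{m_X(L)}{d^4},\ \Big(\frac L8\Big)^{2H}\right\}-1,\qquad\mathcal C_\alpha(X)\ge c\,\frac{m_X(8/\alpha)}{d^4}-1.$$

*Both bounds hold even if the planner knows the transition kernel. The second holds with deterministic rewards.*

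Together with Section 5, this gives two-sided bounds for each feature set.

**Corollary 4.** *Let $H\ge2$ and $\Lambda=\inf\{L\ge1:m_X(L)\le L^{2H}\}$. Then*

$$cd^{-4}(\Lambda/12)^{2H}-1\le\mathcal C_H(X)\le CH^7\Lambda^{4H}\log(2\Lambda).$$

*For $\alpha\le1/2$ and $m=m_X(1/(2\alpha))$,*

$$cd^{-4}\,m_X(8/\alpha)-1\le\mathcal C_\alpha(X)\le C\alpha^{-2}m\log(2m).$$

In particular, if $\Lambda\ge24$, then $\log(1+\mathcal C_H(X))=\Theta(H\log\Lambda)$ up to an additive $O(\log(2d))$.

Often we know only that the features belong to some family $\mathcal X\subset\mathbb R^d$. Let $\overline{\mathcal C}_H(\mathcal X)$ and $\overline{\mathcal C}_\alpha(\mathcal X)$ be the suprema of $\mathcal C_H(X)$ and $\mathcal C_\alpha(X)$ over finite $X\subset\mathcal X$.

Define $D=D(\mathcal X)$ as follows: $e^D$ is the largest number of points, at pairwise distances at least $1/2$, that an affine image of $\mathcal X$ has in the Euclidean unit ball. Up to a constant factor, $D$ is the largest doubling dimension of an affine image of $\mathcal X$. For $\mathcal X=\mathbb R^d$ it is $\Theta(d)$.

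**Theorem 5.** *For every nonempty $\mathcal X\subset\mathbb R^d$, $H\ge2$ and $\alpha\in(0,1)$,*

$$c\,e^{c\min\{D,H\}}-1\le\overline{\mathcal C}_H(\mathcal X)\le(2dH)^{C(1+\min\{D,H\})},\qquad\overline{\mathcal C}_\alpha(\mathcal X)\ge c\,e^{c\alpha^2D}-1.$$

For example, let $\mathcal X$ consist of the concatenated one-hot encodings of $n$ attributes with $K\ge2$ values each. The Gilbert–Varshamov bound at Hamming distance $n/8$ gives $D=\Omega(n\log K)$. For $H\ge n\log K$, planning therefore needs $K^{\Omega(n)}$ queries. This is polynomially related to the size $K^n$ of a lookup table.

Finally, we sharpen (1) in its original setting.

**Theorem 6.** *Let $0<\gamma\le1/4$, and suppose $\mathbb R^{d-1}$ contains $k$ unit vectors with pairwise inner products in $[-\gamma,\gamma]$. The following hold on MDPs with known deterministic transitions.*

1. *For $H\ge2$, $\ \mathcal C^{\rm lin}_H(d)\ge c\min\big\{k,\big(\frac{1-\gamma}{2\gamma}\big)^{2H}\big\}-1$.*
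2. *If $\gamma\le\alpha/6$, then $\mathcal C_\alpha^{\rm lin}(d)\ge ck-1$. Here the rewards are deterministic and every suboptimal action has gap at least $1/4$.*

**Corollary 7.**

1. *If $H\to\infty$ and $H/d\to0$, then $\mathcal C_H^{\rm lin}(d)=(d/H)^{(1+o(1))H}$.*
2. *For $\alpha=\alpha(d)$, the complexity $\mathcal C_\alpha^{\rm lin}(d)$ is polynomially bounded in $d$ if and only if $\alpha=O(d^{-1/2})$. For $\alpha\le1/15$ and $d\ge2$,*

$$c\,e^{c\alpha^2d}-1\le\mathcal C_\alpha^{\rm lin}(d)\le d^Ce^{C\alpha^2d\log(1/\alpha)}.$$

In the regime of the first statement, optimizing (1) gives only $(d/H)^{(1/2+o(1))H}$.

### 4.1 Proof: main ideas

We embed unstructured search into planning. If $X$ needs many anchors, there are many affine functions that each equal one somewhere on $X$, while few of them are large at any single point. One of these functions will determine $q^\star$.

We pay its large values as rewards, which the planner rarely finds. Its small values must not appear in the rewards, since they would identify the function. We produce them through the next state, which is a random menu of feature vectors. The probability that a function's best vector is on the menu encodes that function's small value. Different functions have different best vectors, so a single transition kernel serves all of them.

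The next definition records what this construction delivers.

**Definition 8.** Let $w\ge1$ and $\rho\in(0,1)$. A *$(k,w,\rho)$-search family* consists of a kernel $P$, deterministic reward functions $r_0,\dots,r_k$ with values in $[0,1]$, and a state $s^\circ$. Writing $q_j,v_j$ for the optimal values of the $\rho$-discounted MDP $(P,r_j)$, we require:

- For each $(s,a)$, at most $w$ indices $j\in[k]$ have $r_j(s,a)\ne r_0(s,a)$.
- The sets $G_j=\{a:v_j(s^\circ)-q_j(s^\circ,a)<1/4\}$, $j\in[k]$, are disjoint.

**Lemma 9.** *Fix a search family, and give the planner $P$ and a feature map that does not depend on $j$.*

1. *A planner that is sound on the $k$ discounted MDPs makes at least $ck/w-1$ expected queries on one of them.*
2. *Suppose $\rho\le2/3$, $H\ge2$ and $\rho^{H-1}\le1/6$. There are $k$ MDPs with horizon $H$, kernel $P$ and optimal action values*
$$q^\star_{j,h}=\tfrac14+\rho^{h-1}q_j.\tag{5}$$
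*A planner that is sound on them makes at least $c\min\{k/w,\rho^{-2H}\}-1$ expected queries on one of them.*

If $\rho^{H-1}>1/6$, then $\rho^{-2H}<6^4$, so the second bound is negative for $c\le6^{-4}$. We may therefore ignore this condition when applying the lemma.

*Proof.* We first define MDPs $M_1,\dots,M_k$ and a reference MDP $M_0$, all with kernel $P$. In the discounted case, $M_j$ has rewards $r_j$.

In the fixed-horizon case, $M_j$ pays $\rho^{h-1}r_j$ at stages $h<H$. At stage $H$ it pays a Bernoulli reward. Its mean is $1/4+\rho^{H-1}q_j$ for $j\ge1$, and $1/4+\rho^{H-1}r_0$ for $j=0$. Since $0\le q_j\le3$, these means lie in $[1/4,3/4]$. Equation (5) follows by backward induction from

$$\rho^{h-1}r_j+P(\tfrac14+\rho^hv_j)=\tfrac14+\rho^{h-1}q_j.$$

Call a query *$j$-marked* if $r_j\ne r_0$ at its state-action pair. At any other query, the responses of $M_j$ and $M_0$ have Kullback–Leibler divergence at most some $\kappa$. In the discounted case $\kappa=0$. In the fixed-horizon case only the last stage matters, where the means differ by $\rho^HPv_j\le3\rho^H$. The inequality $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$ lets us take $\kappa=48\rho^{2H}$.

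Call the planner at $s^\circ$, at the first stage. Let $T$ be its largest expected number of queries on $M_1,\dots,M_k$, which we may assume finite, and put $n=\lceil8T\rceil$. Define two events:

- $E_j$: the planner stops within $n$ queries and returns an action in $G_j$.
- $B_j$: one of its first $n$ queries is $j$-marked.

On $M_j$, soundness forces the output to lie in $G_j$ with probability at least $1/2$. Markov's inequality then gives $\mathbb P_j(E_j)\ge3/8$.

Let $M_j'$ respond like $M_0$ at $j$-marked queries and like $M_j$ elsewhere. Runs on $M_j$ and $M_j'$ can be coupled until the first marked query, so $E_j\cup B_j$ has the same probability in both. The chain rule and Pinsker's inequality, applied to $M_j'$ and $M_0$, give

$$\tfrac38\le\mathbb P_0(E_j)+\mathbb P_0(B_j)+\sqrt{n\kappa/2}.$$

The events $E_j$ are disjoint, and at most $nw$ of the events $B_j$ occur in any run. Averaging over $j$ yields

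$$\tfrac38\le\frac{1+nw}{k}+\sqrt{n\kappa/2}.$$

Thus $n+1\ge3k/(16w)$ or $n\kappa\ge9/128$. Both claims follow from $n\le8T+1$. ∎

Section 4.2 finds the affine functions. Sections 4.3 and 4.4 turn them into a search family, and Section 4.5 proves Theorem 3. The lower bounds of Theorems 5 and 6 follow in Sections 4.6 and 4.7.

### 4.2 From anchor numbers to affine functions

**Definition 10.** A *$(k,w,\varepsilon)$-star in $X$* consists of points $x_0,\dots,x_k\in X$ and affine functions $f_0,\dots,f_k$ such that:

- $f_j(x_j)=\|f_j\|_X=1$ for all $j$, and $|f_j(x_i)|\le\varepsilon$ for $i\ne j$.
- For each $x\in X$, at most $w$ indices $j$ have $|f_j(x)|>\varepsilon$.

**Lemma 11.** *Let $0<\varepsilon\le1/8$ and $m=m_X(1/\varepsilon)$. If $m>Cd^4$, then $X$ has a $(k,w,\varepsilon)$-star with $k,w\ge1$ and $k/w\ge m/(Cd^4)$.*

The first half of the proof is the standard link between hitting sets and random nets (Brönnimann and Goodrich, 1995).

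*Proof.* For an affine $f$ with $\max_Xf=\|f\|_X=1$, put $T_f=\{x\in X:|f(x)|>\varepsilon\}$. Keep one function for each distinct set $T_f$, obtaining a finite family $F$. Every affine function that is not identically zero on $X$ has a multiple normalized in this way. Hence any set that meets all $T_f$, $f\in F$, is a $(1/\varepsilon)$-anchor set.

By the minimax theorem, there are a number $p$ and distributions $\nu$ on $X$ and $\mu$ on $F$ such that

$$\nu(T_f)\ge p\quad(f\in F),\qquad\mu\{f:x\in T_f\}\le p\quad(x\in X).$$

The sets in both displays are traces of unions of two half-spaces in dimension at most $d+1$. Both systems thus have VC dimension $O(d)$. By (4), for samples of size at most $m$, the additive term in (2) is at most some $W=Cd^2\ge1$.

Draw $m-1$ points from $\nu$. They cannot form an anchor set, so they miss some $T_f$. The left inequality of (2) then gives $(m-1)p\le2W$.

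Put $n=\lfloor(m-1)/(8W)\rfloor$. Then $np\le1/4$, and $n\ge4$ by the assumption on $m$. Draw $f_1,\dots,f_n$ independently from $\mu$, and let $x_i$ be the first maximizer of $f_i$ in a fixed ordering of $X$.

Call $i$ *good* if $x_i\notin T_{f_l}$ for all $l\ne i$. By independence, each index fails to be good with probability at most $np\le1/4$. So at least $n/2$ indices are good with probability at least $1/2$. By (2), with probability at least $3/4$, every $x\in X$ lies in at most $2np+W\le2W$ of the sets $T_{f_i}$.

Fix an outcome in both events. Its good indices form a star with $k\ge n/2-1\ge n/4$ and $w=2W$. Hence $k/w\ge cm/W^2$. ∎

### 4.3 States, actions, features and transitions

Fix $\rho\in(0,1)$ and a $(k,w,\varepsilon)$-star in $X$ with $k,w\ge1$ and $\varepsilon=\rho/8$.

The states are the nonempty subsets of $X$, and the action set is $X$. Let $\varphi(s,a)=a$ if $a\in s$. Otherwise let $\varphi(s,a)$ be the first element of $s$ in a fixed ordering. The features available at $s$ are then exactly the elements of $s$, and $\varphi$ has image $X$. Transitions and rewards will depend on $(s,a)$ only through $x=\varphi(s,a)$.

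For $j\in[k]$, split $f_j$ into its small and large parts:

$$\xi_j(x)=f_j(x)\,\mathbb I\{|f_j(x)|\le\varepsilon\},\qquad b_j(x)=f_j(x)-\xi_j(x).$$

Define the affine function $g_j=f_j+f_0/2$. Since $\varepsilon<1/8$,

$$g_j(x_j)\ge\tfrac{15}{16},\qquad\tfrac38\le g_j(x_0)\le\tfrac58,\qquad g_j(x_i)\le\tfrac3{16}\quad(i\notin\{0,j\}).\tag{6}$$

Set

$$p_j(x)=\frac{3/4+\xi_j(x)/\rho-g_j(x_0)}{g_j(x_j)-g_j(x_0)}.$$

We have $3/4+\xi_j(x)/\rho\in[5/8,7/8]$, so (6) gives $p_j(x)\in[0,1]$.

After an action with feature $x$, the next state $S'$ contains $x_0$. For each $j\in[k]$, it contains $x_j$ independently with probability $p_j(x)$. It contains no other points.

### 4.4 Rewards and realizability

Define

$$r_0(x)=\tfrac12+\tfrac16f_0(x),\qquad r_j(x)=r_0(x)+\tfrac13b_j(x),\qquad s^\circ=\{x_1,\dots,x_k\}.$$

The rewards lie in $[0,1]$ because $|f_0|,|b_j|\le1$ on $X$.

**Lemma 12.** *This is a $(k,w,\rho)$-search family, and*

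$$q_j(s,a)=B+\tfrac13g_j(\varphi(s,a)),\qquad B=\frac{1/2+\rho/4}{1-\rho}.$$

*Proof.* By (6), the maximum of $g_j$ over $S'$ is $g_j(x_j)$ if $x_j\in S'$, and $g_j(x_0)$ otherwise. The choice of $p_j$ therefore gives

$$\mathbb E\Big[\max_{y\in S'}g_j(y)\Big]=\frac34+\frac{\xi_j(x)}\rho.$$

Applying the Bellman operator of $(P,r_j)$ to the proposed $q_j$ yields

$$\frac12+\frac{f_0(x)}6+\frac{b_j(x)}3+\rho\Big(B+\frac14+\frac{\xi_j(x)}{3\rho}\Big)=B+\frac{g_j(x)}3.$$

So the proposed function is the optimal action-value function.

We have $r_j(x)\ne r_0(x)$ only if $|f_j(x)|>\varepsilon$, which holds for at most $w$ indices. At $s^\circ$, an action whose feature is not $x_j$ has gap at least $(15/16-3/16)/3=1/4$. Thus $G_j=\{a:\varphi(s^\circ,a)=x_j\}$, and these sets are disjoint. ∎

### 4.5 Proving Theorem 3

Take $\rho=\alpha$ in the discounted case and $\rho=8/L\le2/3$ in the fixed-horizon case. Let $\varepsilon=\rho/8$. If $m_X(1/\varepsilon)\le Cd^4$, the claim is trivial for small enough $c$.

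Otherwise, Lemmas 11 and 12 give a search family with $k/w\ge m_X(1/\varepsilon)/(Cd^4)$. Its values $q_j$, and hence also the values (5), are affine in a common feature map with image $X$. Lemma 9 gives both bounds. ∎

These fixed-horizon instances do not rely on having a separate parameter at each stage. By (5), they have one common parameter in the features $(1,\rho^{h-1},\rho^{h-1}\varphi)\in\mathbb R^{d+2}$.

### 4.6 Lower bound in terms of the doubling dimension

**Lemma 13.** *Let $0<\varepsilon\le1/8$. There is a finite $X\subset\mathcal X$ with $|X|\ge\frac18e^{\varepsilon^2D/24}$ whose points form a $(|X|-1,1,\varepsilon)$-star in $X$.*

The proof passes to a densest ball, in the manner of a Frostman measure.

*Proof.* If $D<3$, a single point suffices. Otherwise put $t=D/3\ge1$, and let $Y$ be a set of $e^D$ points as in the definition of $D$.

Among closed balls $\mathcal B$ of radius $R\ge1/10$, choose one maximizing $|Y\cap\mathcal B|/R^t$. A maximizer exists because $Y$ has finitely many subsets, each with a smallest enclosing ball. The unit ball scores $e^D>10^t$. So the maximizer contains at least two points of $Y$, and its radius is at least $1/4$.

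Translate and rescale so that the maximizer is the unit ball, and let $Y'$ be the points of $Y$ in it. By maximality,

$$\text{every ball of radius }u\ge\tfrac12\text{ contains at most }u^t|Y'|\text{ points of }Y'.\tag{7}$$

In particular, $Y''=\{y\in Y':\|y\|_2>1/2\}$ has at least $|Y'|/2$ points.

For $y\in Y''$, let $f_y(z)=\langle z,y\rangle/\|y\|_2^2$, so that $f_y(y)=1$. If $|f_y(z)|>\varepsilon$, then $|\langle z,v\rangle|>\varepsilon/2$ for $v=y/\|y\|_2$. The two caps $\{\|z\|_2\le1,\ \pm\langle z,v\rangle\ge\varepsilon/2\}$ lie in the balls with centers $\pm\varepsilon v/2$ and radius $\sqrt{1-\varepsilon^2/4}$. By (7), at most $p|Y'|$ points $z\in Y'$, including $y$ itself, have $|f_y(z)|>\varepsilon$, where $p=2e^{-\varepsilon^2D/24}$.

Join distinct $y,z\in Y''$ by an edge if $|f_y(z)|>\varepsilon$ or $|f_z(y)|>\varepsilon$. This graph has average degree at most $2(p|Y'|-1)$. By Turán's theorem, it has an independent set of size at least $|Y''|/(2p|Y'|)\ge1/(4p)$. Choose one preimage in $\mathcal X$ of each of its points, and compose the functions $f_y$ with the affine map. ∎

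We now apply Lemmas 12 and 9 with $w=1$; the bounds below are trivial if $|X|=1$. The choices $\varepsilon=1/12$ and $\varepsilon=\alpha/8$ give

$$\overline{\mathcal C}_H(\mathcal X)\ge c\min\{e^{cD},(3/2)^{2H}\}-1,\qquad\overline{\mathcal C}_\alpha(\mathcal X)\ge c\,e^{c\alpha^2D}-1.$$

These are the lower bounds of Theorem 5.

### 4.7 Lower bound with deterministic transitions

*Proof of Theorem 6.* Let $u_1,\dots,u_k$ be the unit vectors, and let $2\gamma/(1-\gamma)\le\rho<1$. The states are $0,\dots,k$ and the actions are $1,\dots,k$. Action $a$ always leads to state $a$.

Put $\sigma(s,a)=\langle u_s,u_a\rangle$ if $s\notin\{0,a\}$, and $\sigma(s,a)=0$ otherwise. Define

$$r_0(s,a)=\frac{\gamma+\sigma(s,a)}{2\rho},\qquad r_j(s,a)=r_0(s,a)+\tfrac12\mathbb I\{a=j\}.$$

These rewards lie in $[0,1]$, since $0\le r_0\le\gamma/\rho\le1/2$. We claim that

$$q_j(s,a)=B+r_0(s,a)+\tfrac12\langle u_a,u_j\rangle,\qquad B=\frac{\gamma+\rho}{2(1-\rho)}.$$

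For this function and $a\ne j$,

$$q_j(s,j)-q_j(s,a)\ge\frac{1-\gamma}2-\frac\gamma\rho\ge0.\tag{8}$$

So its maximum at every state is attained by action $j$. Using $\mathbb I\{a=j\}+\sigma(a,j)=\langle u_a,u_j\rangle$, we get

$$r_j(s,a)+\rho q_j(a,j)=r_0(s,a)+\tfrac12\langle u_a,u_j\rangle+\rho B+\frac{\gamma+\rho}2=q_j(s,a),$$

which proves the claim.

At $s^\circ=0$, every action $a\ne j$ has gap at least $(1-\gamma)/2>1/4$. We thus have a $(k,1,\rho)$-search family. With parameter $\theta^\star=(1,u_j)\in\mathbb R^d$, the discounted values and the values (5) are realized, respectively, by

$$\varphi(s,a)=\big(B+r_0(s,a),\ u_a/2\big),\qquad\varphi_h(s,a)=(\tfrac14,0)+\rho^{h-1}\varphi(s,a).$$

Apply Lemma 9 with $\rho=2\gamma/(1-\gamma)\le2/3$ for the first statement, and with $\rho=\alpha$ for the second. In the latter case, (8) is at least $5/12-1/6=1/4$. ∎

WAS keep only the states reachable from the initial state. Deleting the other states only removes queries, so the bounds also hold under that convention.

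A cap $\{x:\langle x,u\rangle\ge\gamma\}$ of the unit sphere in $\mathbb R^{d-1}$ has normalized measure at most $e^{-\gamma^2(d-1)/2}$. Choosing the vectors greedily therefore gives

$$k\ge\tfrac12e^{\gamma^2(d-1)/2}.\tag{9}$$

Moreover, $\big(\frac{1-\gamma}{2\gamma}\big)^2\ge\frac98\cdot\frac1{2\gamma}$ for $\gamma\le1/4$. Theorem 6 thus improves the exponential rate of both terms in (1), over the whole range of $\gamma$.

## 5 Upper bound

We run value iteration on anchors, following Zanette et al. (2019). Let $Z_h$ be an $L_h$-anchor set of size $m_h$ for the features of stage $h$. For each anchor, fix a state-action pair with that feature.

**Algorithm.** Set $\hat v_{H+1}=0$. For $h=H,\dots,1$:

1. Query each $z\in Z_h$ a total of $n_h$ times. Let $y_z$ be the average of $R+\hat v_{h+1}(S')$ over the responses $(R,S')$.
2. Set $\hat q_h(s,a)=\sum_z\omega_z(\varphi_h(s,a))\,y_z$, with the weights of (3).
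3. Let $\hat v_h(s)$ be $\max_a\hat q_h(s,a)$, clipped to $[0,H-h+1]$.

Return an action maximizing $\hat q$ at the input state.

**Proposition 14.** *For suitable $n_h$, this planner is sound and makes at most*

$$CH^6\sum_{h=1}^Hm_h\log(2Hm_h)\prod_{l\le h}L_l^2$$

*queries. Moreover, if $1\le L\le1/(2\alpha)$ and $m=m_X(L)$, then $\mathcal C_\alpha(X)\le CL^2m\log(2m)$.*

*Proof.* Put $\Pi_h=L_1\cdots L_h$, $\Pi_0=1$ and $\beta_h=1/(32H^2\Pi_h)$. Take

$$n_h=\lceil512H^6\Pi_h^2\log(32H^3m_h)\rceil.$$

Given $\hat v_{h+1}$, the terms averaged in $y_z$ are independent and lie in $[0,H]$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(16H^2)$, every $y_z$ at every stage $h$ is within $\beta_h$ of its conditional mean.

On this event, (3) shows that the errors $e_h=\|\hat q_h-q_h^\star\|_\infty$ satisfy $e_h\le L_h(e_{h+1}+\beta_h)$, with $e_{H+1}=0$. Hence

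$$e_h\le\Pi_{h-1}e_h\le\sum_{l\ge h}\Pi_l\beta_l\le\frac1{32H}.$$

The expected gap of the output is at most $2/(32H)+H/(16H^2)=1/(8H)$. This proves soundness.

In the discounted case $\alpha\le1/2$, so values lie in $[0,2]$. Start from $\hat q=0$ and perform eight updates with fresh samples, using targets $R+\alpha\hat v(S')$ and clipping $\hat v$ to $[0,2]$. With $CL^2\log(2m)$ samples per anchor and update, all averages are within $1/(256L)$ of their conditional means with probability at least $63/64$.

On this event, an update takes an error $e$ to at most $\alpha Le+1/256\le e/2+1/256$. The final error is at most $1/64$. The expected gap is thus at most $2/64+2/64=1/16$, and the policy is $1/8$-optimal. ∎

It remains to bound the number of anchors.

**Lemma 15.** *Let $X\subset\mathbb R^d$ be finite.*

1. *(Barvinok, 2014.) For an integer $t\ge1$, let $\lambda_t=e(d+t)/t$. Then $m_X(3^{1/t}\sqrt{\lambda_t})\le4\lambda_t^t$.*
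2. *If $X\subset\mathcal X$, then $m_X(1+1/H)\le\exp(D(\mathcal X)\lceil\log_2(4dH)\rceil)$.*

*Proof.* Lemma 3.1 of Barvinok (2014) states that every compact $K\subset\mathbb R^n$ has a subset $Z$ of at most $4n$ points with $\|\ell\|_K\le3\sqrt n\,\|\ell\|_Z$ for all linear $\ell$. Following that paper, apply it to the image of $X$ under the $n=\binom{d+t}t\le\lambda_t^t$ monomials of degree at most $t$. For affine $f$, the power $f^t$ is linear in these monomials. Taking $t$-th roots proves the first statement.

For the second, choose a simplex of maximum volume in the affine hull of $X$, with vertices in $X$. Use affine coordinates in which its vertices are the origin and the standard basis vectors. By maximality, all coordinates of all points of $X$ lie in $[-1,1]$. So $X$ lies in a ball of radius $\sqrt d$. Also, every affine $f$ with $\|f\|_X=1$ has coefficients of size at most $2$, and is therefore $2\sqrt d$-Lipschitz.

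By the definition of $D$, the points of $X$ in a ball of radius $R$ are covered by at most $e^D$ balls of radius $R/2$ centered in $X$. Iterate this $i=\lceil\log_2(4dH)\rceil$ times. The resulting set $Z$ of at most $e^{iD}$ centers satisfies

$$\|f\|_Z\ge1-2d\,2^{-i}\ge1-\frac1{2H}\ge\frac1{1+1/H}.\qquad∎$$

*Proof of Corollary 4.* The fixed-horizon lower bound is trivial if $\Lambda\le12$. Otherwise let $L\uparrow\Lambda$ in Theorem 3, using $m_X(L)>L^{2H}$ for $L<\Lambda$. For the upper bound, let $L\downarrow\Lambda$ in Proposition 14, using $m_X(L)\le L^{2H}$ for $L>\Lambda$. The discounted bounds follow directly from the same two results. ∎

*Proof of the upper bound in Theorem 5.* Apply Proposition 14 with the better of two anchor sets. Lemma 15(1) with $t=1$ gives $(2dH)^{CH}$ queries. Lemma 15(2) gives $(2dH)^{C(1+D)}$ queries, because $(1+1/H)^{2H}\le e^2$. ∎

*Proof of Corollary 7.* For the first statement, take $\gamma^2=2H\log(d/H)/(d-1)$, which tends to zero. Then (9) gives $k\ge\frac12(d/H)^H$, and Theorem 6 gives

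$$\mathcal C_H^{\rm lin}(d)\ge c\Big(\frac{cd}{H\log(d/H)}\Big)^H-1.$$

For the upper bound, use Lemma 15(1) at stage $h$ with $t=H-h+1$. Since $\lambda_u$ decreases in $u$,

$$m_h\prod_{l\le h}L_l^2\le4\lambda_t^t\prod_{u=t}^H9^{1/u}\lambda_u\le4\lambda_1\,9^{1+\log H}\prod_{u=1}^H\lambda_u.$$

The last product equals $e^H\binom{d+H}H$. Proposition 14 therefore gives $\mathcal C^{\rm lin}_H(d)\le(dH)^C(Cd/H)^H$ for $H\le d$. In the stated regime, both bounds have logarithm $(1+o(1))H\log(d/H)$.

For the second statement, let $\alpha\le1/15$ and $t=\lceil200\alpha^2d\rceil$. The amplification $L$ in Lemma 15(1) satisfies $L^2\le Cd$ and

$$\alpha^2L^2\le9e(\alpha^2+1/200)<1/4.$$

Proposition 14 then gives $d^C\lambda_t^t\le d^{C'}e^{C'\alpha^2d\log(1/\alpha)}$ queries. If $\alpha=O(d^{-1/2})$, then $t$ is bounded and $d^C\lambda_t^t$ is polynomial in $d$. The exponential lower bound follows from Theorem 6 and (9) with $\gamma=\alpha/6$.

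To see that $\alpha=O(d^{-1/2})$ is necessary, we use the polynomial construction of DeVore (2007). For large $d$, choose a prime $p$ between $\sqrt{d-1}/2$ and $\sqrt{d-1}$, and let $r=\lfloor\alpha p/6\rfloor$. To each polynomial of degree at most $r$ over $\mathbb F_p$, assign the indicator vector of its graph, divided by $\sqrt p$. These are $p^{r+1}$ unit vectors in $\mathbb R^{p^2}$ with pairwise inner products in $[0,\alpha/6]$. Theorem 6 gives $\mathcal C_\alpha^{\rm lin}(d)\ge c\,d^{c\alpha\sqrt d}-1$, which is not polynomially bounded if $\alpha\sqrt d$ is unbounded. ∎

## 6 Discussion

The hardness of planning under $q^\star$-realizability does not depend on a special choice of feature vectors. It occurs for every feature set that lacks small anchor sets at the relevant amplification.

Several gaps remain. The discounted bounds of Corollary 4 evaluate $m_X$ at amplifications that differ by a factor of $16$, and the fixed-horizon lower bound there is trivial for $\Lambda\le12$. Theorem 5 loses a factor of $\log(dH)$ in the exponent.

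The factor $\log(1/\alpha)$ in Corollary 7 is tied to a classical problem. By Theorem 6, removing it from the upper bound would limit families of unit vectors with inner products in $[-\gamma,\gamma]$ to size $d^{O(1)}e^{O(\gamma^2d)}$. This would improve the bound of Alon (2009), which to our knowledge is open.

Finally, our bounds fix the set of feature vectors but choose how these vectors are assigned to states and actions, and they use many actions. A comparable geometric description for each individual feature *map* remains to be found.
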